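# NONPARAMETRIC ASYMPTOTIC OPTIMALITY IN CLUSTER ANALYSIS OF SMOOTH LOG-SOBOLEV CLASSES WITH SMALL OVERLAP

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The error of cluster analysis relative to the Bayes error $r_0$ is studied without a parametric family and without identifiability. Each class has a log-density with bounded Hessian and satisfies a logarithmic Sobolev inequality, and the prior probabilities are bounded below. Consider any fitted model of this kind with no more classes than the true one, whose mixture density is at Hellinger distance $H$ from the truth. Its 'plug-in' rule is shown to have error at most $r_0+CH^2+Cr_0/\ln^2(1/r_0)$. The constant does not depend on the dimension, and the last term cannot be improved. Under an entropy condition on the sample size, the mixture and classification likelihood rules have error $(1+o(1))r_0$ as $r_0\to0$. For strongly log-concave classes in fixed dimension, the limiting minimax ratio of the error to $r_0$ is found exactly on the critical scale of sample sizes. It is the same for classified and unclassified samples.

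KEY WORDS: cluster analysis; nonparametric mixture; relative bias; classification likelihood; δ-admissible sample size; localization

## 1. INTRODUCTION: NONPARAMETRIC MODEL

Clustering is most useful when the classes overlap little. The Bayes error $r_0$ is then small, and the informative question is whether the error of a procedure is close to $r_0$ *in ratio*. Kharin and Zhuk [1] studied this ratio and the sample size that brings it below $1+\delta$. They treated the mixture likelihood and the classification likelihood. The latter gives inconsistent estimates at fixed overlap [2], and for it they let the overlap tend to zero. Their analysis needs a known regular parametric family with non-singular information matrices.

Without such a family the mixture usually does not determine the classes. Aragam et al. [3] and Aragam and Yang [4] restore identifiability by separation conditions and prove consistency. Schiebinger et al. [5] and García Trillos et al. [6] analyse spectral clustering of components that overlap little and are hard to split. Wei et al. [7] use an expansion property to bound the error by a constant multiple of the probability of a neighbourhood of the class boundaries. Davis et al. [8] obtain an error exponent of the right order for classes satisfying a transportation inequality. The idea of describing a class by an isoperimetric property comes from this literature. As far as I know, it contains no guarantee that the ratio to $r_0$ tends to one for non-identifiable classes.

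This paper shows that, for smooth log-Sobolev classes, small overlap replaces both the parametric family and identifiability (Theorems 1–3). For strongly log-concave classes in fixed dimension it also gives the exact minimax ratio (Theorem 4). The results are statistical: no efficient algorithm for fitting the mixture is claimed.

Fix $M>1$ and $0<\pi_*\le1/3$. Let $\mathcal Q$ be the set of positive $C^2$ probability densities $q$ on $R^N$ such that:

(C₁) $\|\nabla^2\ln q(x)\|\le M$ for all $x$, in operator norm;

(C₂) $\mathrm{Ent}_q(\phi^2)\le2\int|\nabla\phi|^2q$ for all smooth bounded $\phi$, where $\mathrm{Ent}_q\psi=E_q\psi\ln\psi-E_q\psi\ln E_q\psi$.

The constant in (C₂) fixes the unit of length. By the Bakry–Émery criterion [9], (C₂) follows from

(C₂′) $-\nabla^2\ln q(x)\succeq I$ for all $x$.

Up to a change of unit, (C₂) survives bounded perturbations of $\ln q$, so classes may be asymmetric and multimodal.

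A *model* is a vector $f=(f_1,\dots,f_L)$ with $f_i=\pi_iq_i$, $q_i\in\mathcal Q$, $\pi_i\ge\pi_*$ and $\sum_i\pi_i=1$. An observation $x$ has class index $d^o=i$ with probability $\pi_i$, and then has density $q_i$. The unclassified sample $X=(x_1,\dots,x_n)$, $n\ge3$, is drawn independently from $p_f=\sum_if_i$. Let $\mathcal F$ be the set of all models, with any $L$, and let $\mathcal F'$ consist of those whose classes satisfy (C₂′). The true model always has $L\ge2$.

We write $f_i(A)=\int_Af_i$. Positive constants $c,C$ may change from line to line and **depend only on $M$ and $\pi_*$**.

## 2. DECISION RULES AND MEASURES OF OPTIMALITY

The Bayes rule of $f$, with ties broken by index, and its error are

$$d_f(x)=\arg\max_if_i(x),\qquad r_0=r_0(f)=\sum_if_i(d_f\ne i).$$

Put $\Lambda=\ln(1/r_0)$, and note that $\int\min(f_i,f_j)\le r_0$ for $i\neq j$. A fitted model $g$ gives the 'plug-in' rule $d_g$.

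The error $r_f(d)$ of a rule $d$ is $P\{d(x)\ne d^o\}$, minimized over renumberings of the values of $d$. As in [1], the *relative bias* of a rule trained on $X$ is

$$\kappa(n)=\frac{E\,r_f(d(\cdot,X))-r_0}{r_0}.$$

For $\mathcal G=\mathcal F$ or $\mathcal F'$, the minimax relative bias and the δ-admissible sample size are

$$\kappa^*(n,r;\mathcal G)=\inf_d\ \sup_{f\in\mathcal G:\ r/2\le r_0(f)\le2r}\kappa(n),\qquad n^*(\delta,r;\mathcal G)=\min\{n:\kappa^*(n,r;\mathcal G)\le\delta\}.$$

This is a competitive minimax criterion in the sense of [10]. Since observations can be discarded, $\kappa^*$ does not increase with $n$.

The quality of a fit is measured on the mixtures alone:

$$H^2=\int(\sqrt{p_f}-\sqrt{p_g})^2,\qquad D_\eta=(p_f+p_g)\big(|\ln(p_g/p_f)|>\eta\big).$$

For $0<\eta\le1$ we have $D_\eta\le32H^2/\eta^2$.

## 3. OPTIMALITY OF 'PLUG-IN' RULES BASED ON AN ARBITRARY FIT

**Theorem 1**

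Let $f\in\mathcal F$ have $L$ classes and let $g\in\mathcal F$ have at most $L$. Suppose that $\eta>0$ and $k\ge1$ satisfy $k^2\eta\le c$ and $r_0+D_\eta\le e^{-1/\eta}$. Then $g$ has exactly $L$ classes and, after renumbering them,

$$\sum_j(f_j+g_j)\big(|\ln(g_j/f_j)|>C\eta\big)\le C(r_0+D_\eta),\tag{1}$$

$$|r_0(g)-r_0|\le C\eta\,(k^2r_0+e^{-k}D_\eta),\tag{2}$$

$$r_f(d_g)-r_0\le C\eta^2(k^4r_0+e^{-k}D_\eta).\tag{3}$$

The proof rests on three lemmas. They show that a smooth function which is small on most of a class cannot grow quickly towards the class boundary.

Call $u\in C^2(R^N)$ *regular* if $\|\nabla^2u\|\le4M$. Say that a probability measure has *scale* $t$ if its density is $e^{-|x|^2/(4t)}$ times a continuous log-concave function. Write $\langle v\rangle=\min(|v|,1)$.

We use the localization lemma of Lovász and Simonovits [11]. It states that if two lower semicontinuous integrable functions on $R^N$ have positive integrals, then both have positive integrals along some segment, possibly degenerate, against a weight $l^{N-1}$ with $l\ge0$ affine. Our use of it follows the treatment of polynomials in [12, 13].

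**Lemma 1**

There is $C_0\ge M$, depending only on $M$, with the following property. Let $\nu$ have scale $t$, let $u,v$ be regular, and let $a>0$, $k\ge1$.

(a) If $\nu(|u|>a)<1/40$, then $\nu(|u|>C_0k(a+t))\le e^{-k}\nu(|u|>a)$.

(b) If $\nu(|u|>1)>1/50$, then

$$\int_{|u|<\langle v\rangle}\langle v\rangle\,d\nu\le C_0\int_{|u|\le1}(\langle v\rangle^2+t^2)\,d\nu.$$

*Proof.* It suffices to prove (a) with $\{|u|\ge a\}$ in place of $\{|u|>a\}$, and then apply it at level $2a$. Failure of either statement now means that two lower semicontinuous functions have positive integrals. Both statements hold for point masses. By localization we may therefore assume that $\nu$ lives on a compact interval, with a density $w$ such that $w(x)e^{x^2/(4t)}$ is log-concave.

(a) Define $z(h)$ by $\nu([z(h),\infty))=e^{-h}$. The survival function is log-concave, so $z$ is concave. The increasing map from $N(0,2t)$ to $\nu$ is 1-Lipschitz [14], and hence

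$$z(h+j)-z(h)\le\sqrt{2t}\,(1+\sqrt{2j}),\qquad h\ge1/3,\ j\ge0.\tag{4}$$

We may assume $G=\nu(|u|\ge a)>0$. Put $h_0=\ln(1/(20G))>\ln2$. Take $x=z(j)$ with $\ln2\le j\le h_0+k+4$, and let $h=\min(j,h_0)$.

The intervals $[z(h-0.3),z(h-0.2)]$ and $[z(h-0.1),z(h)]$ each have mass at least $2G$. They therefore contain points $x_0$ and $x_1$, respectively, at which $|u|<a$. Concavity of $z$ gives $0\le x-x_1\le Ck(x_1-x_0)$, and (4) gives $(x-x_0)^2\le Ckt$. Linear extrapolation from $x_0,x_1$ yields

$$|u(x)|\le a+2a\frac{x-x_1}{x_1-x_0}+2M(x-x_0)^2\le C_0k(a+t).$$

To the right of the median this bound can fail only on a set of mass $20e^{-k-4}G\le e^{-k}G/2$. The left side is treated in the same way.

(b) It is enough to prove the inequality on each non-degenerate component $J=[\alpha,\beta]$ of $\{|u|\le1\}$. After a reflection, $\nu((-\infty,\alpha))\ge1/100$, and so $|u(\alpha)|=1$. Log-concavity of the distribution function gives $w(y)\le100w(x)$ for $\alpha\le x\le y$. Also $w(x)w(y)\le w(\frac{x+y}2)^2e^{-(y-x)^2/(8t)}$. Together these give

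$$w(y)\le10^4w(x)e^{-(y-x)^2/(8t)},\qquad\alpha\le x\le y.\tag{5}$$

Where $|v|\ge1/4$ we have $\langle v\rangle\le4\langle v\rangle^2$. It remains to treat $E=J\cap\{|u|<|v|<1/4\}$, assumed non-empty. Let $\alpha+b$ be the first point of $J$ with $|u|=1/4$. Put $J_0=[\alpha,\alpha+b/2]$ and $w_*=\min_{J_0}w$. Then $E\subset[\alpha+b,\beta]$, and on this interval (5) gives $w(y)\le Cw_*e^{-(y-\alpha)^2/(32t)}$.

If $Mb^2\ge1/100$, then

$$\nu(E)\le Cw_*\int_b^\infty t^2s^{-4}\,ds\le Ct^2\nu(J_0).$$

Suppose instead that $Mb^2<1/100$. Somewhere in $[\alpha,\alpha+b]$ we have $|u'|\ge3/(4b)$, so $|u'|\ge1/(2b)$ throughout $[\alpha,\alpha+5b]$. Thus $\beta\le\alpha+4b$, and $E$ has length at most $4mb$, where $m=\sup_E|v|$. On $J$ the function $v$ is within $Cb^2$ of an affine function, so $|v|\ge cm-Cb^2$ on at least half of $J_0$. Consequently

$$\int_E|v|\,d\nu\le Cm^2bw_*e^{-b^2/(32t)}\le Ce^{-b^2/(32t)}\int_{J_0}(\langle v\rangle^2+b^4)\,d\nu.$$

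Finally, $b^4e^{-b^2/(32t)}\le Ct^2$. □

To pass to $q\in\mathcal Q$ we use Eldan's stochastic localization [15] in the form given in [16]. Let $\xi\sim q$ and $Y_t=\xi+B_t$, where $B$ is an independent Brownian motion. Let $\nu_t$ be the law of $\xi$ given $Y_t$, or equivalently given $(Y_s)_{s\ge t}$. For each Borel set $A$, the process $\nu_t(A)$ is a continuous martingale as $t$ decreases, with mean $q(A)$. By (C₁), $\nu_t$ has scale $t$ whenever $t\le t_0=1/(2M)$.

The next lemma is Gross's hypercontractivity argument [9], applied to the simultaneous heat flow of [17].

**Lemma 2**

For every Borel set $A$ and $t>0$,

$$\mathrm{Var}\,\nu_t(A)\le\frac{q(A)(1-q(A))}{1+t},\qquad E\,\nu_t(A)^{2+t}\le q(A)^{1+t/2}.$$

*Proof.* By tensorization, the law of $Y_t$ satisfies (C₂) with the right side multiplied by $1+t$. It therefore satisfies the Poincaré inequality with constant $1+t$.

Let $\phi$ be smooth, Lipschitz and bounded between positive constants, and put $\rho_t(y)=E[\phi(\xi)\mid Y_t=y]$. With expectations taken at $y=Y_t$, the heat equation gives, for smooth $\Psi$,

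$$\frac d{dt}E\Psi(\rho_t)=-\frac12E\,\Psi''(\rho_t)|\nabla\rho_t|^2.$$

Thus $\frac d{dt}\mathrm{Var}\,\rho_t\le-\mathrm{Var}\,\rho_t/(1+t)$. For $p=2+t$ it also gives

$$p^2E\rho_t^p\cdot\frac d{dt}\ln\|\rho_t\|_p=\mathrm{Ent}(\rho_t^p)-2(1+t)E|\nabla\rho_t^{p/2}|^2\le0.$$

Integrate both inequalities and let $\phi$ approximate the indicator of $A$. □

**Lemma 3**

Let $q\in\mathcal Q$ and let $u,v$ be regular.

(a) With $K=4C_0$, for all $a\ge1$,

$$q(|u|\le a)\,q(|u|>a)\le Cq(a/K\le|u|\le Ka).$$

(b) If $q(|u|>\eta)\le\varepsilon\le e^{-1/\eta}$, then $q(|u|>s)\le C\varepsilon e^{-c\sqrt{s/\eta}}$ for $\eta\le s\le1$.

(c) If $q(|u|\le1)\le\varepsilon$ with $0<\varepsilon<1$, then

$$\int_{|u|<\langle v\rangle}\langle v\rangle q\le C\int_{|u|\le1}\langle v\rangle^2q+\frac{C\varepsilon}{\ln^2(1/\varepsilon)}.$$

*Proof.* (a) Put $t=1/K$ and $A=\{|u|>a\}$. If $\nu_t(A)<1/40$, Lemma 1(a) with $k=1$ gives $\nu_t(|u|>Ka)\le\nu_t(A)/2$. Otherwise Lemma 1(b), applied to $u/a$ and $v=1/K$, gives $\nu_t(|u|<a/K)\le\nu_t(A^c)/2$. In both cases

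$$\nu_t(A)\nu_t(A^c)\le2\nu_t(a/K\le|u|\le Ka).$$

By Lemma 2, the left side has expectation at least $\frac t{1+t}q(A)q(A^c)$.

(b) Write $s=2C_0k^2\eta$. The claim is trivial for $k<1$. Otherwise take $t=k\eta\le t_0$. Lemma 1(a), Markov's inequality and Lemma 2 give

$$q(|u|>s)\le e^{-k}\varepsilon+40^3\varepsilon^{1+t/2}\le C\varepsilon e^{-k/2}.$$

(c) Put $t_1=1/\ln(1/\varepsilon)$. The claim is trivial if $t_1\ge t_0$. Otherwise let $Z_t=\nu_t(|u|\le1)$. Let $\vartheta$ be the largest $t\in[t_1,t_0]$ with $Z_t\ge1/2$, or $t_1$ if there is none. Optional stopping gives $E\nu_\vartheta=q$. Doob's inequality and Lemma 2 give $P\{\vartheta\ge t\}\le8\varepsilon^{1+t/2}$ for $t_1<t\le t_0$. Therefore

$$E\,\vartheta^2Z_\vartheta\le t_1^2\varepsilon+\int_{t_1}^{t_0}16t\,\varepsilon^{1+t/2}\,dt\le C\varepsilon t_1^2.$$

If $\vartheta<t_0$, then $Z_\vartheta\le1/2$, and Lemma 1(b) gives

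$$\int_{|u|<\langle v\rangle}\langle v\rangle\,d\nu_\vartheta\le C\int_{|u|\le1}\langle v\rangle^2\,d\nu_\vartheta+C\vartheta^2Z_\vartheta.$$

If $\vartheta=t_0$, the same bound holds because its left side is at most $Z_\vartheta$. Take expectations. □

*Proof of Theorem 1.* Write $D=D_\eta$, $A_i=\{d_f=i\}$ and $E=\{|\ln(p_g/p_f)|>\eta\}$. Recall that $L\le1/\pi_*$. By the choice of $c$, we may take $\eta$ smaller than any given constant.

*Step 1: matching the classes.* Fix $i,j$, and put $u=\ln(g_j/f_i)$ and $a=1/(2K\eta)$. On $A_i\setminus E$ we have $g_j\le eLf_i$, so $u<a/K$. Hence

$$g_j(A_i\cap\{|u|\ge a/K\})\le D+e^{-a/K},\qquad g_j(A_i^c\cap\{|u|\le Ka\})\le e^{Ka}r_0.$$

Both bounds are at most $Ce^{-c/\eta}$. These two sets cover the shell $\{a/K\le|u|\le Ka\}$, and also the symmetric difference of $A_i$ and $\{|u|\le a\}$. Lemma 3(a) now gives $g_j(A_i)g_j(A_i^c)\le Ce^{-c/\eta}$.

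Choose $i(j)$ with $g_j(A_{i(j)})\ge\pi_*/L$. Then $g_j(A_{i(j)}^c)\le Ce^{-c/\eta}$. Every $i$ satisfies $p_g(A_i)\ge e^{-1}(\pi_*-r_0-D)$, so the map $j\mapsto i(j)$ is onto and therefore bijective. After renumbering,

$$f_j(A_j^c)\le r_0,\qquad g_j(A_j^c)\le Ce^{-c/\eta}.\tag{6}$$

*Step 2: improving the match.* Put $u_j=\ln(g_j/f_j)$ and $\eta'=K'\eta$, with a constant $K'\ge8/\pi_*$. Let

$$G=\sum_j(f_j+g_j)(|u_j|>\eta').$$

At a point of $A_i\setminus E$ with $|u_i|>\eta'$ we have $|g_i-f_i|\ge\eta'p_f/(2L)$ and $|p_g-p_f|\le2\eta p_f$. At such a point

$$\sum_{j\ne i}|g_j-f_j|\ge\frac{\eta'p_f}{4L}\ge\frac{\eta'(f_i+g_i)}{16L}.$$

At a point of $A_i^c$ with $|u_i|>\eta'$ we use $f_i+g_i\le4|f_i-g_i|/\eta'$. Integration gives

$$G\le D+\frac C{\eta'}\sum_j\int_{A_j^c}|f_j-g_j|.\tag{7}$$

By (6) and (7), $G/\pi_*\le e^{-1/\eta'}$ if $K'$ is large and then $\eta$ is small. Lemma 3(b), applied to the normalized $f_j$ and $g_j$, gives

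$$(f_j+g_j)(|u_j|>s)\le CGe^{-c\sqrt{s/\eta}},\qquad\eta'\le s\le1.$$

Integrate this bound over $s\ge Ck^2\eta$, and also use it at $s=1/4$. For $m=1,2$, any $k\ge1$ with $k^2\eta$ small enough, and any set $B$ with $f_j(B)\le8r_0$, we obtain

$$\int_B\langle u_j\rangle^mf_j+(f_j+g_j)(|u_j|>1/4)\le C\eta^m(k^{2m}r_0+e^{-k}G).\tag{8}$$

Since $|f_j-g_j|\le2f_j|u_j|$ where $|u_j|\le1/4$, it follows that

$$\int_B|f_j-g_j|\le C\eta(k^2r_0+e^{-k}G).\tag{9}$$

By symmetry, (9) also holds when $g_j(B)\le8r_0$.

Insert (9) into (7), with $k$ replaced by a large constant. This gives $G\le D+Cr_0+G/2$, which proves (1). Hence $G$ may be replaced by $D$ in (8) and (9).

Since $r_0(g)\le\sum_jg_j(A_j^c)$, inequality (9) gives the upper half of (2). If $r_0(g)\le r_0$, apply (9) to $B=\{d_g\ne j\}$ and use $r_0\le\sum_jf_j(d_g\ne j)$. This gives the lower half.

*Step 3: the excess error.* We have

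$$r_f(d_g)-r_0\le\sum_{i\ne j}\int_{d_f=i,\ d_g=j}(f_i-f_j).$$

On the domain of a summand, $u=\frac12\ln(f_i/f_j)$ and $v=u_j-u_i$ satisfy $0\le2u\le v$. Where $|u_i|>1/4$, bound the integrand by $f_i$. Where $|u_i|\le1/4<|u_j|$, bound it by $2g_i\le2g_j$. Both parts are controlled by (8) with $m=2$.

On the rest of the domain the integrand is at most $f_i\langle v\rangle$, and it vanishes unless $|u|<\langle v\rangle$. On $B=\{|u|\le1\}$ the functions $f_i$ and $f_j$ agree within a factor $e^2$, so $f_i(B),f_j(B)\le8r_0$. Lemma 3(c) bounds this last part by

$$C\int_B\langle u_i\rangle^2f_i+C\int_B\langle u_j\rangle^2f_j+Cr_0/\Lambda^2.$$

Now (8) and $1/\Lambda\le\eta$ give (3). □

**Corollary 1**

Let $f,g\in\mathcal F$, where $g$ has no more classes than $f$.

(a) $r_f(d_g)-r_0\le CH^2+Cr_0/\Lambda^2$.

(b) Let $D\ge D_{10/\Lambda}$ and $\tau=\Lambda^{-1}\ln^2(3+D/r_0)$. If $\tau\le c$, then

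$$r_f(d_g)\le(1+C\tau^2)r_0,\qquad|r_0(g)-r_0|\le C\tau r_0.$$

*Proof.* (a) The claim is trivial unless $\varepsilon=r_0+H^2$ is small. In that case take $k=1$ and $\eta=2/\ln(1/\varepsilon)$, so that $r_0+D_\eta\le\sqrt\varepsilon$. Then (3) gives the bound $C(\eta^2r_0+H^2)$. If $H^2\le\sqrt{r_0}$, then $\eta\le C/\Lambda$. Otherwise $\eta^2r_0\le H^2$.

(b) Take $\eta=10/\Lambda$ and $k=\ln(3+D/r_0)$. □

Note that (b) allows the fit to be wrong on a set of probability $r_0e^{o(\sqrt\Lambda)}$, which may far exceed the Bayes error itself.

## 4. OPTIMALITY OF RULES BASED ON THE MIXTURE AND CLASSIFICATION LIKELIHOODS

Let the $L$ true class densities belong to an arbitrary family $Q\subset\mathcal Q$. Let $\zeta\ge(\ln n)/n$ satisfy the following entropy condition: there are at most $e^{n\zeta}$ functions, each with integral at most $1+\zeta$, such that every member of $Q$ lies below one of them. For example, if $n^m$ functions with integrals at most $1+1/n$ suffice and $m\ge1$, one can take $\zeta=m(\ln n)/n$.

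Let $\hat g\in\mathcal F$ be a measurably chosen model with $L$ class densities from $Q$. Assume that one of the two criteria

$$\prod_{t=1}^np_g(x_t),\qquad\prod_{t=1}^n\max_ig_i(x_t)$$

is at least as large at $g=\hat g$ as at $g=f$. This covers the maximizers of both likelihoods considered in [1], with known priors or with unknown priors constrained to be at least $\pi_*$.

**Theorem 2**

If $\tau=\Lambda^{-1}\ln^2(3+\Lambda+\zeta/r_0)\le c$, then the rule $d_{\hat g}$ satisfies

$$\kappa(n)\le C\tau^2.$$

Moreover, with probability at least $1-2n^{-4}$, the statistic $r_0(\hat g)$ estimates the actual error $r_f(d_{\hat g})$ with relative error at most $C\tau$.

*Proof.* We use the usual bracketing argument [18]. Under either criterion, $\prod_tp_{\hat g}(x_t)\ge\prod_t\max_if_i(x_t)$. Since $p_f\le L\max_if_i$, we have $E[p_f/\max_if_i]\le1+Lr_0$. Put $z=Lnr_0+4\ln n$. By Markov's inequality, with probability at least $1-n^{-4}$,

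$$\prod_t\frac{p_{\hat g}(x_t)}{p_f(x_t)}\ge e^{-z}.$$

Round the priors up to multiples of $1/n$. This produces at most $e^{2Ln\zeta}$ functions $\bar p$, with $\int\bar p\le1+C\zeta$, such that each candidate mixture lies below one of them. Markov's inequality for the square root of the likelihood ratio gives

$$P\Big\{\prod_t\frac{\bar p(x_t)}{p_f(x_t)}\ge e^{-z}\Big\}\le\exp\Big(\frac z2+Cn\zeta-\frac n2\int(\sqrt{\bar p}-\sqrt{p_f})^2\Big).$$

Also $\int(\sqrt{\bar p}-\sqrt{p_{\hat g}})^2\le C\zeta$ when $p_{\hat g}\le\bar p$. A union bound therefore gives $H^2\le C(r_0+\zeta)$ with probability at least $1-2n^{-4}$.

On this event apply Corollary 1(b) with $D=C\Lambda^2(r_0+\zeta)$. The hypothesis implies $n\ge1/\zeta\ge r_0^{-1/2}$. The exceptional event thus adds at most $2r_0\le C\tau^2$ to $\kappa(n)$. □

In particular, both rules have $\kappa(n)\to0$ whenever $r_0\to0$ and $\zeta\le r_0e^{o(\sqrt\Lambda)}$. The dimension enters only through $\zeta$.

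## 5. MINIMAX RELATIVE BIAS AND δ-ADMISSIBLE SAMPLE SIZE

Now suppose only that $f\in\mathcal G$, where $\mathcal G$ is $\mathcal F$ or $\mathcal F'$. Both $L$ and $r_0$ are unknown.

Borrowing a notion from differential privacy, call densities $p,p'$ *$(\gamma,\epsilon)$-close* if $p(A)\le e^\gamma p'(A)+\epsilon$ and $p'(A)\le e^\gamma p(A)+\epsilon$ for all Borel $A$. For sufficiently large constants $C_1$ and then $C_2$, put

$$\gamma=\frac1{\ln n},\quad R_n=\sqrt N+\sqrt{2\ln n},\quad\epsilon_n=\frac{(C_1N\ln n)^{2N+1}}n,\quad a_n=(C_2N\ln n)^{2N+2}.$$

Let $\hat p$ be the histogram of $X$ on a grid of cubes of diameter $\gamma/(3MR_n)$. Among the models in $\mathcal G$ whose mixture is $(2\gamma,\epsilon_n)$-close to $\hat p$, let $\hat g$ be one with the fewest classes. If there is none, choose $\hat g$ arbitrarily. There are only countably many histograms, so the choice is measurable.

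**Theorem 3**

(a) If $\tau=\Lambda^{-1}\ln^2(3+a_n/(nr_0))\le c$, then the rule $d_{\hat g}$ has $\kappa(n)\le C\tau^2$.

(b) For all $N$, $n$ and $r\le c$,

$$\kappa^*(n,r;\mathcal G)\ge c\min\Big\{1,\frac{\ln^4(3+1/(nr))}{\ln^2(1/r)}\Big\}.$$

In particular, for $r\le c$ the limit of $\kappa^*(n,r;\mathcal G)$ as $n\to\infty$ has exact order $1/\ln^2(1/r)$, uniformly in the dimension.

*Proof.* (a) Let $q\in\mathcal Q$ have mean $m$. The Poincaré and concentration inequalities implied by (C₂) [9] give $E_q|x-m|^2\le N$ and $q(|x-m|>R_n)\le1/n$. Since $E_q\nabla\ln q=0$, condition (C₁) gives $|\nabla\ln q(x)|\le M(|x-m|+\sqrt N)$. Thus $\ln q$ oscillates by at most $\gamma$ on each cube that meets the ball $|x-m|\le R_n$.

Over all classes there are $S\le(CN\ln n)^{2N}$ such cubes. The cube-wise average $\bar p_f$ of $p_f$ is $(\gamma,1/n)$-close to $p_f$.

For a fixed union $A$ of cubes, the exponential Markov inequality with parameter $\pm\gamma$ shows that

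$$e^{-\gamma}p_f(A)-\epsilon\le\hat p(A)\le e^\gamma p_f(A)+\epsilon$$

fails with probability at most $2e^{-n\gamma\epsilon}$. Take $\epsilon=(S+2+4\ln n)/(n\gamma)$. Apply the bound to all unions of the $S$ cubes, and to the complement of their total union. Both $\hat p$ and $\bar p_f$ are constant on cubes, so they are $(\gamma,C\epsilon)$-close with probability at least $1-n^{-4}$.

On this event $f$ is a candidate for $\hat g$. Hence $\hat g$ has at most $L$ classes, and $p_{\hat g}$ and $p_f$ are $(4\gamma,C\epsilon_n)$-close. Test this closeness on the two sets where one density exceeds $e^{5\gamma}$ times the other. It gives

$$D_{5\gamma}\le C\epsilon_n/\gamma\le a_n/n.\tag{10}$$

The hypothesis implies $n\ge r_0^{-1/2}$, so $5\gamma\le10/\Lambda$ and $n^{-4}\le r_0^2$. Corollary 1(b) completes the proof.

(b) We use Le Cam's two-point argument. Suppose that the excess errors of every fixed rule under two models add up to at least $s$, and that the laws of the sample are at total variation distance $v$. Then the two expected excess errors of any trained rule add up to at least $(1-v)s$.

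All pairs used below have two classes, and $\sum_i\int|f_i-g_i|\to0$ as $r\to0$. A rule with error below $0.1$ under both models thus has the same optimal numbering under both. Other rules satisfy our bounds trivially, so renumbering can be ignored. We describe only the first coordinate. The others are independent Gaussian noise, the same for all classes.

Start from Gaussian classes with covariance $2I/(M+1)$. In standardized units they are $f_1=\frac12\varphi(x+\mu)$ and $f_2=\frac12\varphi(x-\mu)$, with $\Phi(-\mu)=r$. Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. Perturbations of $\ln f_i$ whose second derivative is at most $(M-1)/(M+1)$ in absolute value preserve (C₁) and (C₂′).

Fix a smooth function $0\le\chi\le1$, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. With $c_1$ small, put

$$k=\ln\Big(3+\frac1{nr}\Big),\quad w=\frac{\min(k,\mu)}{2\mu},\quad\beta=c_1w^2,\quad g_1=f_1\cdot(1+\beta\chi(x/w)).$$

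If $nr\ge1$, put

$$g_2=p_f-g_1=f_2\cdot(1-\beta\chi(x/w)e^{-2\mu x}).$$

Here $\mu w\le1$, and the two mixtures coincide.

If $nr<1$, put $g_2=f_2$ and divide $g_1,g_2$ by their total mass. The laws of one observation are then at distance at most $\beta\Phi(w-\mu)\le C\beta e^{k/2}r\le1/(2n)$.

In both cases the perturbations have second derivatives at most $Cc_1$ in absolute value. So $g\in\mathcal F'$, $r/2\le r_0(g)\le2r$ and $v\le1/2$. On the interval $[\beta/(16\mu),\beta/(8\mu)]$ all four functions $f_i,g_i$ exceed $c\mu r$, and

$$\ln(f_2/f_1)\ge\beta/8,\qquad\ln(g_1/g_2)\ge\beta/4.$$

Hence $s\ge c\beta^2r$. Since $\mu^2$ has the order of $\ln(1/r)$, the bound follows. □

To attain the exact constant, we replace the tails of the fitted classes by an extrapolation with the middle curvature $(M+1)/2$. Take $\mathcal G=\mathcal F'$ and put

$$W_i=-\ln\hat g_i,\qquad b_n=\ln n-(\ln n)^{1/4},\qquad\Gamma_i=\{W_i\le b_n\}.$$

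The set $\Gamma_i$ is convex, and it is non-empty for large $n$. Let $z_i(x)$ be the projection of $x$ onto $\Gamma_i$, and let $y_i(x)=|x-z_i(x)|$. Define

$$\hat V_i(x)=W_i(z_i)+\nabla W_i(z_i)^{\mathrm T}(x-z_i)+\frac{M+1}4y_i^2,\qquad d(x,X)=\arg\min_i\hat V_i(x).\tag{11}$$

**Theorem 4**

Let $N$ be fixed, and let $r\to0$ and $n\to\infty$ in such a way that

$$\frac{\ln(1/(nr))}{\sqrt{2\ln(1/r)}}\to\lambda\in(0,\infty).$$

Then

$$1+\kappa^*(n,r;\mathcal F')\to\cosh T,\qquad T=\frac{(M-1)\lambda^2}4.$$

The rule (11) attains this limit. The limit is unchanged if rules may also use the class indices of the training sample.

*Proof.* Here $O(\cdot)$ may depend on $N$ and $\lambda$.

*Lower bound.* Fix $0<T'<T$. There are $0<y<\lambda$ and a $C^2$ function $\psi$ vanishing on $(-\infty,-y]$, with $0\le\psi''\le M-1$ and $\psi(0)=2T'$. Let $\phi_0(x)=\varphi(x+\mu)$, and let $\phi_1$ be the density proportional to $\phi_0e^{-\psi}$. Its normalizing constant tends to 1 as $\mu\to\infty$. With standard normal noise in the other coordinates, the models

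$$f=\tfrac12\big(\phi_0(x),\phi_1(-x)\big),\qquad g=\tfrac12\big(\phi_1(x),\phi_0(-x)\big)$$

belong to $\mathcal F'$. The substitution $x=w/\mu$ and dominated convergence give

$$r_0(f)=r_0(g)\sim e^{-T'}\frac{\varphi(\mu)}\mu,\qquad\int\min(f_1+g_1,f_2+g_2)\sim(1+e^{-2T'})\frac{\varphi(\mu)}\mu.$$

Choose $\mu$ so that $r_0(f)=r$. The two errors of any fixed rule then add up to at least $(2\cosh T'+o(1))r$.

The laws of one *classified* observation are at distance

$$O(\Phi(y-\mu))=r\exp\big((y+o(1))\sqrt{2\Lambda}\big)=o(1/n).$$

The two-point argument gives $\liminf(1+\kappa^*)\ge\cosh T'$, even for classified samples. Let $T'\uparrow T$.

*Upper bound.* The event on which (10) was derived fails with probability at most $n^{-4}=o(r_0)$. It suffices to treat an arbitrary sequence of models with $r/2\le r_0\le2r$ and of samples in this event.

Put $V_i=-\ln f_i$. Each of the functions $V=V_i,W_i$ has Hessian between $I$ and $MI$. Hence

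$$\min V=O(1),\qquad2(V-\min V)\le|\nabla V|^2\le2M(V-\min V).\tag{12}$$

We shall use two consequences:

$$f_i(V_i>\Lambda+\sqrt\Lambda)=o(r_0),\qquad\max(V_i,V_j)\ge\Lambda-O(\ln\Lambda)\ \text{ everywhere}\quad(i\ne j).\tag{13}$$

The first follows from $\int e^{-V_i/\Lambda}=O(\Lambda^{N/2})$. For the second, integrate $\min(f_i,f_j)$ over a ball of radius $\Lambda^{-1/2}$ around any point where $\max(V_i,V_j)\le\Lambda$.

*Step 1: accuracy of the extrapolation.* Let $z\in\Gamma_i$ and $\rho=\Lambda^{-1/3}$. By (12), $\hat g_i\ge n^{-1}\exp(\Lambda^{1/4}/2)$ on the ball of radius $\rho$ around $z$. Also $r_0\le1/n$ eventually. By (1) and (10), the part of this ball where $|W_i-V_i|>C/\Lambda$ has volume

$$O\big(a_n\exp(-\Lambda^{1/4}/2)\big)=o(\rho^N).$$

The first-order Taylor polynomial of $W_i-V_i$ at $z$ is therefore $O(\rho^2)$ on half of the ball, and hence on all of it. So $W_i-V_i$ and its gradient tend to zero uniformly on $\Gamma_i$. It follows that

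$$\hat V_i-V_i=\psi_i+o(1+y_i),\qquad|\psi_i|\le\frac{M-1}4y_i^2,\tag{14}$$

where

$$\psi_i(x)=\frac{M+1}4y_i^2-\big[V_i(x)-V_i(z_i)-\nabla V_i(z_i)^{\mathrm T}(x-z_i)\big].$$

The bracket has gradients in $x$ and in $z_i$ of norm at most $My_i$, and the projection is 1-Lipschitz. Thus $\psi_i$ is $O(1)$-Lipschitz on sets where $y_i=O(1)$.

For $x\notin\Gamma_i$, the vector $x-z_i$ is a positive multiple of $\nabla W_i(z_i)$. By (12) and convexity,

$$\min(V_i(x),\hat V_i(x))\ge b_n-1+\sqrt\Lambda\,y_i(x),\qquad x\notin\Gamma_i.\tag{15}$$

Here $b_n=\Lambda-\lambda\sqrt{2\Lambda}+o(\sqrt\Lambda)$.

*Step 2: reduction to pairs.* Put

$$E_{ij}=\{V_i\le V_j,\ \hat V_j\le\hat V_i,\ V_i\le\Lambda+\sqrt\Lambda\},\qquad m_{ij}=\int\min(f_i,f_j).$$

By (13), the excess error is at most

$$\sum_{i<j}\int_{E_{ij}\cup E_{ji}}|f_i-f_j|+o(r_0).$$

On $E_{ij}$, relations (14) and (15) give successively $y_i=O(1)$, $\hat V_j\le V_i+O(1)$ and $y_j=O(1)$. Therefore

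$$|V_i-V_j|=O(1),\qquad|f_i-f_j|=O(\min(f_i,f_j))\quad\text{on }E_{ij}.\tag{16}$$

Next we show that, eventually, no three of the $V_i$ are at most $\Lambda+\sqrt\Lambda$ at the same point. Suppose they were. Two of their three gradient directions, chosen arbitrarily for a zero gradient, have inner product at least $-1/2$. Move a distance $\sqrt\Lambda/(2M)$ against their bisector. Each of the two functions changes by at most

$$\frac\Lambda{8M}-\frac{\sqrt\Lambda\,|\nabla V|}{4M}.$$

By (12), each has either $|\nabla V|\ge\sqrt\Lambda$ or $V\le0.6\Lambda$ at the starting point. Both therefore end below $(1-c)\Lambda$, contradicting (13).

Thus the third largest of the $f_i$ has integral $o(r_0)$, and $\sum_{i<j}m_{ij}\le(1+o(1))r_0$. It remains to prove

$$\int_{E_{ij}\cup E_{ji}}|f_i-f_j|\le(\cosh T-1)m_{ij}+o(r_0).\tag{17}$$

*Step 3: one pair.* By (16), after passing to a subsequence we may assume that $m_{ij}/r_0$ is bounded away from zero. Let $x^*$ minimize the strongly convex function $U=\max(V_i,V_j)$. From $m_{ij}=O(e^{-U(x^*)})$ and (13) we get $U(x^*)=\Lambda+O(\ln\Lambda)$.

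Both functions equal $U$ at $x^*$, since otherwise $x^*$ would minimize the larger one, contrary to (12). Optimality of $x^*$ now gives a unit vector $\mathbf e$ with

$$\nabla V_i(x^*)=\sigma_i\sqrt{2\Lambda}\,\mathbf e,\qquad\nabla V_j(x^*)=-\sigma_j\sqrt{2\Lambda}\,\mathbf e,\qquad1-o(1)\le\sigma_i,\sigma_j\le O(1).$$

Under the density $e^{-U}/m_{ij}$, integration by parts gives

$$E|x-x^*|^2\le E\,\nabla U^{\mathrm T}(x-x^*)=N.$$

Consider the cylinder centred at $x^*$, with axis $\mathbf e$, whose radius and half-height equal a fixed number $R$. By (16), its complement contributes $O(m_{ij}/R^2)$ to (17).

In the cylinder the gradients differ from their values at $x^*$ by $O(R)$. On its middle section, $V_i$ and $V_j$ differ from $U(x^*)$ by $O(R^2)$. Each segment of the cylinder parallel to $\mathbf e$ thus contains exactly one point $x_0$ with $V_i=V_j$, at distance $O(R^2/\sqrt\Lambda)$ from its midpoint. On this segment write

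$$x=x_0+\frac{w\,\mathbf e}{(\sigma_i+\sigma_j)\sqrt{2\Lambda}},\qquad\theta=\frac{\sigma_i}{\sigma_i+\sigma_j},\qquad\omega=\psi_j(x_0)-\psi_i(x_0).$$

Uniformly over the segments and over bounded $w$,

$$f_i(x)=f_i(x_0)e^{-\theta w+o(1)},\qquad f_j(x)=f_i(x_0)e^{(1-\theta)w+o(1)},\qquad\hat V_i-\hat V_j=w-\omega+o(1).$$

By (16), only bounded $w$ occur in $E_{ij}\cup E_{ji}$. So this set lies between $w=0$ and $w=\omega$, up to $o(1)$. On the segment, the ratio of its contribution to the integral of $\min(f_i,f_j)$ is at most

$$\theta(1-\theta)\int_0^\omega\big(e^{(1-\theta)w}-e^{-\theta w}\big)dw+o(1)=\theta e^{(1-\theta)\omega}+(1-\theta)e^{-\theta\omega}-1+o(1).\tag{18}$$

For bounded $y$ we have $V_i(x_0-y\mathbf e)=\Lambda-\sigma_iy\sqrt{2\Lambda}+o(\sqrt\Lambda)$. By (15), $\Gamma_i$ contains $\{V_i<b_n-1\}$. Hence $y_i(x_0)\le\lambda/\sigma_i+o(1)$, and likewise for $j$. Now (14) gives

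$$|\omega|\le T(\sigma_i^{-2}+\sigma_j^{-2})+o(1)\le T(\sigma_i^{-1}+\sigma_j^{-1})+o(1).$$

It follows that both $\theta|\omega|$ and $(1-\theta)|\omega|$ are at most $T+o(1)$.

The right side of (18) is therefore $Ee^Z-1+o(1)$ for a random variable $Z$ with mean zero and $|Z|\le T+o(1)$. By convexity it is at most $\cosh T-1+o(1)$. Integrate over the segments and then let $R\to\infty$. This proves (17). □

**Corollary 2**

For fixed $N$ and $\delta>0$, as $r\to0$,

$$n^*(\delta,r;\mathcal F')=\frac1r\exp\left\{-(1+o(1))\sqrt{\frac{8\,\mathrm{arcosh}(1+\delta)}{M-1}\,\ln\frac1r}\right\},\tag{19}$$

for classified and unclassified samples alike.

*Proof.* The limit in Theorem 4 is continuous and strictly increasing in $\lambda$, and $\kappa^*$ is monotone in $n$. Solve $\cosh T=1+\delta$ for $\lambda$. □

Note that $n^*r\to0$. With probability tending to one, a sample of this size contains no observation that the Bayes rule misclassifies.

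## 6. FISHER MODEL AND OTHER ILLUSTRATIONS

Consider two equiprobable Gaussian classes with known common covariance and Mahalanobis distance $\Delta$. For large $\Delta$, the admissible sample size computed in [1] has leading term $\Delta^2/(8\delta)$, which is about $\delta^{-1}\ln(1/r_0)$. This economy depends on knowing the Gaussian tails exactly. If the curvature of the log-densities is known only within a fixed factor $M>1$, however close to 1, then by (19) the required size is $r_0^{-1+o(1)}$. Classifying the training sample does not change (19).

Placing the boundary at the valley of the mixture density does not give vanishing relative bias. Take equiprobable classes $N(0,1)$ and $N(3\mu,1/4)$, with $\mu\to\infty$. Near the Bayes threshold between the means, their densities are asymptotically proportional to $e^{-w}$ and $e^{2w}$ in a rescaled coordinate $w$. The valley is at $e^{3w}=1/2$. Its error divided by $r_0$ tends to $\frac56\,2^{1/3}\approx1.05$, even when the mixture density is known.

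Finally, (C₂) cannot be weakened to a Poincaré inequality. With $\chi$ as in Theorem 3 and a small fixed $\beta>0$, take

$$f_{1,2}(x)=\frac1{2\pi\cosh(x\pm\mu)},\qquad g_1=f_1\cdot(1+\beta\chi),\qquad g_2=p_f-g_1.$$

The Poincaré constants of these classes, and the second derivatives of their log-densities, are bounded uniformly in $\mu$. The two mixtures coincide. For large $\mu$, all four functions are of order $r_0$ on $[\beta/16,\beta/8]$, and there $\ln(f_2/f_1)$ and $\ln(g_1/g_2)$ both exceed $c\beta$. Every rule therefore has relative bias at least $c\beta^2$ under one of the two models, for every sample size and however small the overlap.
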